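# How Many Parameters Does a Stably Convergent Pattern Recognizing Learning Automaton Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The associative reward-penalty algorithm of Barto and Anandan converges to nearly optimal actions when its $m$ input patterns are linearly independent. That condition requires as many parameters as a lookup table. We determine how far this number can be reduced by any Robbins-Monro algorithm with a continuously differentiable mean update. The algorithm must converge with probability 1 to a linearly stable equilibrium, with a loss that can be made uniformly small over a family of two-action tasks. For linearly separable tasks, the least number of parameters is of order $\sqrt s$, where $s$ is the *star number* of the pattern set. For the vertices of a convex polygon it is $\sqrt m+O(1)$, although three weights suffice to represent an optimal policy. For unrestricted tasks it is $\sqrt{2m}+O(1)$. The upper bounds come from a *scanning algorithm* whose limit is random. If the limit must be nonrandom, as in the original theorem, separable tasks require at least $s/2$ parameters. These counts concern real parameters, not bits or running time.

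## I. INTRODUCTION

Barto and Anandan [1] introduced the associative reward-penalty, or $A_{R-P}$, algorithm as an alternative to keeping a separate learning automaton for each input pattern. One of their reasons was economy of storage. Their convergence theorem, however, assumes linearly independent patterns, and so applies only when no storage is saved. They expected that this assumption could be removed, with some form of best approximation replacing optimality. The most favorable case for such an extension is that of *separable* tasks, in which a single threshold element can represent an optimal policy.

We ask how many parameters such a theorem requires when the algorithm may be redesigned freely. We allow any parameterization, any auxiliary variables, and any Robbins-Monro update with a continuously differentiable mean. We keep the requirement of convergence with probability 1 to a linearly stable equilibrium. The answer for separable tasks is the square root of the star number of the patterns, up to a constant factor. It is unbounded for patterns in the plane, and it is exponential in $n$ for $n$ binary inputs. On the other hand, about $\sqrt{2m}$ parameters suffice for *all* tasks on $m$ patterns, provided that different runs may have different limits.

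Earlier negative results concern particular kinds of algorithms. Convex losses can fail to learn noisy threshold rules [2], [3]. Softmax policy gradient can fail even when the rewards are exactly representable [4]. He *et al.* [5] find the exact margin below which a class of policy-gradient rules can lose a pattern of a separable task. These results leave open whether another rule, or a few more parameters, would succeed.

The closest general bounds come from property elicitation [6], [7] and convex calibration [8]. They use the fact that the equilibrium equation places only $N$ linear conditions on the environment when there are $N$ parameters. They assume that this equation identifies the answer, or that the loss is convex, and so they do not apply to an algorithm that can leave a wrong equilibrium because it is unstable. Our construction shows that this possibility gives a quadratic saving. Our count of $N(N+3)/2$ conditions adapts Kuiper's argument for tight immersions [9]. The star number is due to Hanneke and Yang [10], and it has been used for regret bounds in contextual bandits [11].

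We first describe the tasks and the class of algorithms, and then the construction and the results. The theorems are proved in the appendices.

## II. ASSOCIATIVE REINFORCEMENT LEARNING

Let $X$ be a set of $m$ nonzero vectors in $\Re^n$. At step $k$ the environment independently draws a pattern $x_k$, equal to $x$ with probability $\xi_x$. The learner chooses $a_k\in\{1,-1\}$. It receives $b_k=1$ (success) with probability $d(x_k,a_k)$, and $b_k=-1$ otherwise. We identify the task with the vector $e\in\Re^{4m}$ given by
$$e(x,a,1)=\xi_x d(x,a),\qquad e(x,a,-1)=\xi_x(1-d(x,a)).$$
The tasks form a compact convex set. A task is *proper* if all its coordinates are positive. Both $\xi_x$ and the *gap*
$$g_x=\xi_x\,(d(x,1)-d(x,-1))$$
are linear functions of $e$.

A *policy* is a vector $\pi\in[-1,1]^X$ of expected actions. Its *loss* is the amount by which its success probability falls short of the maximum:
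$$L(\pi,e)=\tfrac12\sum_x\big(|g_x|-\pi_xg_x\big).$$
A *threshold policy* has the form $\pi_x=\operatorname{sgn}(w^Tx)$, where $w^Tx\ne0$ for all $x\in X$. A task is *separable* if some threshold policy has loss zero. The separable tasks form a compact set.

A set $S\subseteq X$ is a *star* if there are threshold policies $\pi^0$ and $\pi^x$, $x\in S$, such that within $S$ the policy $\pi^x$ differs from $\pi^0$ exactly at $x$. The *star number* $s$ is the largest size of a star. Every linearly independent subset is a star, so $\operatorname{rank}X\le s\le m$.

We call $X$ a *polygon* if it consists of the vectors $(z,1)\in\Re^3$, where $z$ runs over the vertices of a convex $m$-gon. Each vertex can be cut off by a line, so in this case $s=m$.

## III. ROBBINS-MONRO ALGORITHMS

An *algorithm with $N$ parameters* has a fixed initial state $\theta_1\in\Re^N$ and operates by
$$a_k=\alpha(\theta_k,x_k,\eta_k),\qquad \theta_{k+1}=\theta_k+\rho_k f(\theta_k,x_k,a_k,b_k,\eta_k).\tag{1}$$
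Here the $\eta_k$ are independent, identically distributed internal random variables. The measurable functions $\alpha$ and $f$ may depend on $X$, but not on the task. Throughout we assume:

(R1): The $\rho_k$ are nonrandom, $\rho_k\ge0$, $\sum\rho_k=\infty$, and $\sum\rho_k^2<\infty$.

(R2): The function $f$ is bounded when $\theta$ is bounded. The policy $\pi_x(\theta)=E\{\alpha(\theta,x,\eta)\}$ is continuous in $\theta$. The functions
$$F(\theta,x,a,b)=E\{\mathbf 1[\alpha(\theta,x,\eta)=a]\,f(\theta,x,a,b,\eta)\}$$
are continuously differentiable in $\theta$.

The mean update in task $e$ is
$$h_e(\theta)=\sum_{x,a,b}e(x,a,b)\,F(\theta,x,a,b),\tag{2}$$
which is linear in $e$. A zero of $h_e$ is *stable* if every eigenvalue of the Jacobian $Dh_e$ there has negative real part. An algorithm *solves $e$ within $\epsilon$* if, with probability 1, $\theta_k$ converges to a stable zero $\theta_\infty$ of $h_e$ with $L(\pi(\theta_\infty),e)\le\epsilon$. The limit may be random.

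This definition is modeled on the $A_{R-P}$ algorithm. Suppose that its noise has a continuous positive density, that its penalty parameter is $\lambda\in(0,1]$, and that $X$ is a basis of $\Re^m$. Write $p_x$ for the probability of action 1 and $c^\pm=1-d(x,\pm1)$. The mean update is $2\sum_x\xi_xw_x(p_x)x$, where
$$w_x(p)=p(1-p)(c^--c^+)+\lambda\big[(1-p)^2c^--p^2c^+\big].\tag{3}$$
In a proper task $w_x(0)>0>w_x(1)$, so $w_x$ has one root in $(0,1)$, with negative slope. By [1], $\theta_k$ converges with probability 1 to the point at which every $p_x$ equals this root. The Jacobian there is negative definite. If $c^->c^+$, then (3) gives $(1-p_x)(c^--c^+)\le\lambda$ at the root, and the other case is symmetric. Thus $A_{R-P}$ solves every proper task within $\lambda$, using $m$ parameters and with a nonrandom limit.

## IV. CERTIFICATES

Let $T$ be a family of tasks and $e^\circ\in T$. An *$\epsilon$-certificate of size $K$* for $e^\circ$ in $T$ consists of a linear map $A:\Re^{4m}\to\Re^K$ and a policy $\pi$ such that
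$$L(\pi,e)\le\epsilon\quad\text{for every } e\in T \text{ with } Ae=Ae^\circ .$$
In other words, it suffices to check $K$ averages in order to accept $\pi$. From now on we write
$$K=N(N+3)/2 .$$

A stable equilibrium in $\Re^N$ can check at most $K$ averages. Of these, $N$ keep it an equilibrium, and $N(N+1)/2$ more preserve a quadratic Lyapunov function. This observation gives our lower bounds. The next section shows that an equilibrium in $\Re^{N+2}$ can in fact check $K$ averages.

## V. THE SCANNING ALGORITHM

The algorithm runs through a list of policies and stays with one only while a test equilibrium remains stable. The idea of switching until stability is found goes back to Ashby [12]. Here each test encodes a certificate in the Jacobian.

Let $T$ be compact, suppose that each of its tasks has an $\epsilon$-certificate of size $K$, and let $\epsilon'>\epsilon$. The symmetric $(N+1)\times(N+1)$ matrices of trace zero form a space of dimension $K$. Let $\Gamma$ be a linear isomorphism from $\Re^K$ onto this space. For $z\ne0$, the matrix $\Gamma(z)$ has a positive eigenvalue.

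Take $e^\circ\in T$ with certificate $(A,\pi)$. Multiply $\pi$ by a constant slightly less than 1, so that all $|\pi_x|<1$ and the certified loss is still below $\epsilon'$. The tasks in $T$ with $L(\pi,e)\ge\epsilon'$ form a compact set on which $A(e-e^\circ)\ne0$. For large $\kappa$, the matrix
$$B(e)=-I+\kappa\,\Gamma(A(e-e^\circ))$$
therefore has a positive eigenvalue throughout that set, while $B(e^\circ)=-I$. By compactness of $T$, finitely many such pairs $(B_j,\pi^j)$ have the following properties:

(P1): For each $e\in T$, some $j$ has $B_j(e)\preceq-\frac12I$.

(P2): If $e\in T$ and $B_j(e)$ is negative definite, then $L(\pi^j,e)<\epsilon'$.

Repeat this list periodically, so that $j$ ranges over the integers. The state is $\theta=(t,y)\in\Re\times\Re^{N+1}$, and it is in *stage* $j$ when $8j\le t<8j+8$. Choose smooth functions $\chi,\beta_1,\beta_2$ of period 8, with values in $[0,1]$, that behave as follows on $[0,8]$:

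- $\chi=0$ on $[0,3]\cup[7.5,8]$, and $\chi=1$ on $[4,7]$.
- $\beta_1=0$ outside $[1,2]$, and $\beta_1=1$ on $[1.4,1.6]$.
- $\beta_2=0$ outside $[5,6]$. It equals $\frac12$ at exactly two points $t_-<t_+$, and $\beta_2'(t_-)>0>\beta_2'(t_+)$.

Let $\psi:\Re^{N+1}\to[0,1]$ be smooth, equal to 1 for $\|y\|\le\frac12$ and to 0 for $\|y\|\ge1$. Put
$$c(t,y)=1-\beta_1(t)(1-\psi(4y))-2\beta_2(t)\psi(y),\qquad \omega(y)=(1+\|y\|^2)^{-3/2}.$$

In stage $j$ the algorithm acts with the policy $\chi(t)\pi^j$. Let $\hat e_k$ be the unit vector with index $(x_k,a_k,b_k)$, divided by the probability with which $a_k$ was chosen. This vector is bounded and has conditional mean $e$. The update is
$$\begin{aligned}
t_{k+1}&=t_k+\rho_k\big[c(t_k,y_k)+\zeta_k^0\big],\\
y_{k+1}&=y_k+\rho_k\Big[\omega(y_k)\Big(\chi(t_k)\big(B_j(\hat e_k)+\|y_k\|^2I\big)-(1-\chi(t_k))I\Big)y_k+\zeta_k\Big],
\end{aligned}\tag{4}$$
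where $\zeta_k^0$ and the coordinates of $\zeta_k$ are fresh independent fair signs. The bracketed terms are bounded and smooth in $\theta$, and (R2) holds. Since $B_j$ is affine, the mean update is obtained by replacing $\hat e_k$ with $e$ and deleting the signs.

In each stage, $t$ first waits until $y$ has been reset to a small value. It then rests at $8j+t_-$ for as long as $y$ stays small. The cubic term makes a test fail when $B_j(e)$ is only semidefinite.

## VI. CONVERGENCE THEOREM AND LOWER BOUNDS

All algorithms below are of the form (1) and satisfy (R1) and (R2). Recall that $K=N(N+3)/2$, with $N\ge1$.

**Theorem 1.** *(a) Let $T$ be compact, and suppose that each of its tasks has an $\epsilon$-certificate of size $K$. For every $\epsilon'>\epsilon$, the scanning algorithm, which has $N+2$ parameters, solves every task of $T$ within $\epsilon'$. This holds for every initial state and every sequence satisfying (R1).*

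*(b) Conversely, let $T$ consist of proper tasks. If an algorithm with $N$ parameters solves each of them within $\epsilon$, then each has an $\epsilon$-certificate of size $K$ in $T$.*

Let $\epsilon_{\rm sep}(N)$ be the infimum of those $\epsilon$ for which a single algorithm with $N$ parameters solves every proper separable task on $X$ within $\epsilon$. Let $N_{\rm sep}$ be the least $N$ with $\epsilon_{\rm sep}(N)=0$. Define $\epsilon_{\rm all}(N)$ and $N_{\rm all}$ in the same way for all proper tasks.

**Theorem 2.** *For every pattern set with star number $s$,*
$$\sqrt s-\tfrac32<N_{\rm sep}\le2\sqrt s+2,$$
*and $\epsilon_{\rm sep}(N)\ge1/(20K)$ whenever $s\ge5K$. If $X$ is a polygon, then*
$$\sqrt m-\tfrac32<N_{\rm sep}\le\sqrt{m+12}+2\qquad\text{and}\qquad\epsilon_{\rm sep}(N+2)\le 32/K .$$

**Theorem 3.** *For every set of $m$ patterns,*
$$\epsilon_{\rm all}(N)\ge\frac12\Big(1-\frac Km\Big)_+,\qquad \epsilon_{\rm all}(N+2)\le\frac12\Big(1-\frac{K-1}m\Big)_+ .$$
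*In particular, $N_{\rm all}=\sqrt{2m}+O(1)$.*

Call an algorithm *determinate* if, in every proper separable task, it converges with probability 1 to a nonrandom stable zero. Say that it *errs* on a task if, at some pattern with nonzero gap, the better action has limiting probability at most $\frac12$.

**Theorem 4.** *For any sequence of determinate algorithms, each with fewer than $s/2$ parameters, there is a single proper separable task on which infinitely many members of the sequence err.*

**Remarks**

1) The theorem of [1] makes two assertions about its nonrandom limit. For each $\lambda$ the better action is the more probable one, and its probability tends to 1 as $\lambda\to0$. Theorem 4 shows that neither assertion can hold for all separable tasks with determinate algorithms having fewer than $s/2$ parameters. For the first, take a constant sequence. For the second, take $\lambda_i\to0$. When $s=m$, the lookup table is therefore optimal among determinate algorithms to within a factor of two.

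2) In Theorems 2 and 3, one algorithm must attain the stated loss on the whole family, as $A_{R-P}$ does on independent patterns. The defeating task may depend on the algorithm. Theorem 4 does not require this uniformity.

3) The lower bounds apply to the algorithm's own initial state and step sizes. They show failure with positive probability, which may be small. They do not bound the expected loss.

4) Stability is part of the hypothesis. We make no claim about algorithms whose parameters diverge, whose limits are degenerate, or whose rule changes with time other than through $\rho_k$.

5) The scanning algorithm serves to show that the lower bounds are sharp. Its list may be extremely long, and the coordinate $t$ holds a position in that list. We do not propose it as a practical method.

## VII. EXAMPLES

### A. Patterns in the Plane

For a polygon with $m\ge5K$ vertices, Theorem 2 shows that the best attainable loss is of exact order $N^{-2}$.

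The proof also applies to $A_{R-P}$ itself, without any assumption about its convergence on dependent patterns. Take $m=45$ and $N=3$, so that $K=9$. Let the patterns be equally likely, with $d(x,1)=\frac34$ and $d(x,-1)=\frac14$ for all $x$. The functions $w_x$ in (3) are then identical, and they all vanish at a single point $\theta^\circ=(0,0,z^\circ)$. Since $X$ spans $\Re^3$, this zero is stable, and $(\theta-\theta^\circ)^Th_e(\theta)<0$ for $\theta\ne\theta^\circ$. The Robbins-Monro theorem, as used in Lemma 5 of [1], gives $\theta_k\to\theta^\circ$ with probability 1.

Lemmas 2 and 4 below now yield a separable task in which the limiting loss exceeds $1/200$ with positive probability. Such a task exists for every $\lambda\in(0,1]$, every noise with a continuous positive density, every initial state, and every sequence satisfying (R1).

### B. Binary Patterns

Let $X$ consist of all vectors of twenty signs, followed by a constant input 1. Every vertex of a cube can be cut off by a hyperplane, so $s=m=2^{20}$. A threshold element has 21 weights. Solving all separable tasks with arbitrarily small loss requires at least 1,023 parameters, and 1,449 suffice even for nonseparable tasks. Determinate algorithms require at least 524,288.

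## VIII. DISCUSSION

### A. Generalization and Storage

The number of weights needed to represent a policy can be far smaller than the number needed to learn it stably. When $s=m$, the promise of separability reduces the required number of parameters by a factor of at most about $\sqrt2$. The reason is that each pattern of a star may be the sole exception to an otherwise correct policy. Its evidence can be masked by changes in the gaps of the other patterns, changes that leave their best actions the same.

### B. Gradient Methods

For gradient methods the same obstruction can be stated without assuming convergence or stability. It applies to any twice continuously differentiable network with weight decay toward a generic point.

**Corollary.** *Let $s\ge5K$, let $\pi:\Re^N\to[-1,1]^X$ be twice continuously differentiable, and let $\mu>0$. For almost every $\theta_0$ there is a proper separable task $e$ for which*
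$$L(\pi(\theta),e)+\mu\|\theta-\theta_0\|^2$$
*has a local minimum with positive definite Hessian and with loss $L$ greater than $1/(21K)$.*

*Proof:* Take $e^\circ$ from Lemma 4 with $|S|=5K$ and $\bar\xi$ close to $1/|S|$. By Sard's theorem, almost every $\theta_0$ is a regular value of $\theta\mapsto\theta+\nabla_\theta L(\pi(\theta),e^\circ)/(2\mu)$. For such $\theta_0$, a global minimum for $e^\circ$ has positive definite Hessian. Keeping the gradient and Hessian at this point unchanged imposes $K$ linear conditions on $e$. Now apply Lemma 4. Q.E.D.

## IX. CONCLUSION

Within the class of stably convergent Robbins-Monro algorithms, the storage required by the theorem of Barto and Anandan can be reduced from $m$ parameters to $\sqrt{2m}+O(1)$, and no further. Restricting the tasks to separable ones changes the order to the square root of the star number. If the limit must be nonrandom, the requirement is at least linear in the star number. We do not know how these counts change when the algorithm must also learn in polynomial time.

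## APPENDIX I: PROOFS OF THE LOWER BOUNDS

In both appendices, $\mathcal F_k$ is the history before step $k$, and $\sigma_l^2=\sum_{k\ge l}\rho_k^2$.

Call a point *accessible* if each of its neighborhoods contains $\theta_k$ with positive probability for infinitely many $k$. Under two proper tasks $e$ and $e'$, the laws of a finite history have the positive likelihood ratio $\prod_i e'(x_i,a_i,b_i)/e(x_i,a_i,b_i)$. Accessibility is therefore the same for all proper tasks. The first lemma is a version of a standard fact about attractors [13].

**Lemma 1.** *Let $e$ be proper, and let $\theta^\circ$ be an accessible stable zero of $h_e$. For tasks $e'$ near $e$, the function $h_{e'}$ has a unique zero $\theta(e')$ in a fixed neighborhood of $\theta^\circ$. This zero is a $C^1$ function of $e'$, and in task $e'$ the process converges to it with positive probability.*

*Proof:* The assertions about the zero follow from the implicit function theorem. By Lyapunov's theorem there is a positive definite $P$ with $J^TP+PJ=-2I$, where $J=Dh_e(\theta^\circ)$. Write $\|z\|_P^2=z^TPz$. There is $R>0$ such that, for $e'$ near $e$,
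$$Dh_{e'}(\theta)^TP+P\,Dh_{e'}(\theta)\preceq-I\quad\text{when }\|\theta-\theta^\circ\|_P\le2R .$$
We may assume that $\theta'=\theta(e')$ satisfies $\|\theta'-\theta^\circ\|_P<R/2$. Put $V_k=\|\theta_k-\theta'\|_P^2$. Integrating the matrix inequality along a segment shows that, whenever $V_k\le R^2$,
$$E\{V_{k+1}|\mathcal F_k\}\le V_k-\rho_k\|\theta_k-\theta'\|^2+C\rho_k^2 .$$
By accessibility, there is $l$ with $C\sigma_l^2<R^2/4$ and $Pr\{V_l<R^2/4\}>0$. On this event, the process
$$V_k+C\sigma_k^2+\sum_{i=l}^{k-1}\rho_i\|\theta_i-\theta'\|^2,$$
stopped when $V_k>R^2$, is a nonnegative supermartingale starting below $R^2/2$. With conditional probability at least $\frac12$ it is never stopped. In that case $V_k$ converges and the series is finite, so $V_k\to0$ by (R1). Q.E.D.

**Lemma 2.** *Suppose that in a proper task $e^\circ$ an algorithm with $N$ parameters converges to a stable zero with positive probability. Then there are a point $\theta^\circ$ and a linear map $A$ into $\Re^K$ such that, in every proper task $e$ with $Ae=Ae^\circ$, the process converges to $\theta^\circ$ with positive probability.*

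*Proof:* Stable zeros are isolated, hence countable. One of them, $\theta^\circ$, is therefore the limit with positive probability, and it is accessible. Choose $P$ for $e^\circ$ and $\theta^\circ$ as in Lemma 1, and put
$$Ae=\big(h_e(\theta^\circ),\ Dh_e(\theta^\circ)^TP+P\,Dh_e(\theta^\circ)\big).$$
By (2) this map is linear. Its second component is symmetric, so it takes values in a space of dimension $N+N(N+1)/2=K$. If $Ae=Ae^\circ=(0,-2I)$, then $\theta^\circ$ is a stable zero of $h_e$, and Lemma 1 applies. Q.E.D.

Theorem 1(b) follows, with the certificate $(A,\pi(\theta^\circ))$.

**Lemma 3.** *Let $W\subseteq\Re^S$ be a subspace of codimension at most $r$, where $|S|>2r$. Then there are $x\in S$ and $v\in W$ with $v_x=1$ and, for all $x'\ne x$,*
$$|v_{x'}|\le\gamma:=\sqrt{r/(|S|-r)}<1 .$$

*Proof:* Let $\Pi$ be the orthogonal projection onto $W$. Its trace is at least $|S|-r$, so some $\Pi_{xx}\ge1-r/|S|$. Let $v$ be column $x$ of $\Pi$, divided by $\Pi_{xx}$. Since $\Pi^2=\Pi$, we have $\sum_{x'\ne x}v_{x'}^2=1/\Pi_{xx}-1\le\gamma^2$. Q.E.D.

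Let $S$ be a star with central policy $\pi^0$. Fix positive pattern probabilities that have a common value $\bar\xi$ on $S$. This value can be taken arbitrarily close to $1/|S|$. For $u\in(-1,1)^S$, define the task $e(u)$ by
$$d(x,a)=\tfrac12(1+a\pi^0_xu_x)\quad(x\in S),\qquad d(x,a)=\tfrac12\quad(x\notin S).\tag{5}$$
It is proper and depends affinely on $u$. It is separable whenever at most one coordinate of $u$ is negative.

**Lemma 4.** *Let $2K<|S|\le5K$, $\gamma=\sqrt{K/(|S|-K)}$, and $e^\circ=e(\frac12\mathbf 1)$. For every linear map $A$ into $\Re^K$, every policy $\pi$, and every $\epsilon<\bar\xi(1-\gamma)/2$, there is a proper separable task $e$ with $Ae=Ae^\circ$ and $L(\pi,e)>\epsilon$.*

*Proof:* Apply Lemma 3 to the kernel of the linear part of $u\mapsto Ae(u)$, obtaining $x$ and $v$. Note that $\frac12\le\gamma<1$. For $1<\tau<1/\gamma$, put $u=\frac12(\mathbf 1-\tau v)$. Then $u_x=-(\tau-1)/2$, and all other coordinates lie in $(0,1)$. Thus $e(u)$ is proper and separable, and $Ae(u)=Ae^\circ$.

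If $\pi$ chooses the action $\pi^0_x$ at $x$ with probability $p$, then
$$L(\pi,e^\circ)\ge\bar\xi(1-p)/2,\qquad L(\pi,e(u))\ge\bar\xi(\tau-1)p/2 .$$
The larger of these is at least $\bar\xi(1-1/\tau)/2$. Take $\tau$ close to $1/\gamma$. Q.E.D.

*Proof of the lower bounds in Theorem 2:* Suppose $s>2K$. Subsets of stars are stars, so we may take $|S|=\min(s,5K)$. Lemmas 2 and 4 give
$$\epsilon_{\rm sep}(N)\ge(1-\gamma)/(2|S|)>0 .$$
For $|S|=5K$ this bound is $1/(20K)$. It follows also that $\epsilon_{\rm sep}(N)=0$ requires $s\le N(N+3)<(N+\frac32)^2$. Q.E.D.

*Proof of the lower bound in Theorem 3:* Use (5) with $S=X$, $\pi^0=\mathbf 1$, and $\xi_x=1/m$. Separability is not needed here. Apply Lemma 2 to $e(0)$, and let $W$ be the kernel of the linear part of $u\mapsto Ae(u)$.

An extreme point $v$ of $W\cap[-1,1]^X$ has at most $K$ coordinates in $(-1,1)$. Otherwise a nonzero vector of $W$ would be supported on those coordinates, and $v$ would not be extreme. For $0<\tau<1$, the losses of $\pi(\theta^\circ)$ in the tasks $e(\tau v)$ and $e(-\tau v)$ add up to
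$$\tau\|v\|_1/m\ge\tau(1-K/m).$$
In both tasks $\theta^\circ$ is the limit with positive probability. Let $\tau\to1$. Q.E.D.

*Proof of Theorem 4:* Use (5) with $|S|=s$, and let $U$ be the set of $u\in(-1,1)^S$ with at most one negative coordinate. We show that every determinate algorithm with $N<s/2$ errs on a subset of $U$ whose volume is bounded below independently of the algorithm.

Let $\theta^\circ(u)$ be the limit in task $e(u)$. Since the limit is nonrandom, it agrees near each point of $U$ with the function supplied by Lemma 1. Hence it is continuous on $U$ and $C^1$ on $(0,1)^S$.

Let $\Lambda(\theta)$ be the $N\times s$ matrix of the linear part of $u\mapsto h_{e(u)}(\theta)$. Let $r$ be the largest integer below $s/2$, with $\gamma$ as in Lemma 3. Let $v(\theta)$ be the vector constructed in that lemma for $\ker\Lambda(\theta)$, using the first admissible index $x$. Fix
$$\tfrac14<\tau_0<\tau_1<\min\{\tfrac12,1/(4\gamma)\},\qquad Q=(\tfrac14,\tau_0)^S,$$
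and define
$$\Phi_\tau(u)=u-\tau\,v(\theta^\circ(u)),\qquad u\in Q,\quad 0\le\tau\le\tau_1 .$$
These points lie in $U$. For $\tau\ge\tau_0$ each has exactly one negative coordinate.

For every $\tau$, the point $\theta^\circ(u)$ is a zero of the mean update in task $e(\Phi_\tau(u))$. The set of $\tau\in[0,\tau_1]$ for which
$$\theta^\circ(\Phi_\tau(u))=\theta^\circ(u)\tag{6}$$
contains 0. It is closed by continuity, and it is open by the local uniqueness in Lemma 1. So (6) holds for all $\tau$. In particular, $\Phi_\tau$ is injective, since $u'=\Phi_\tau(u)$ implies $u=u'+\tau v(\theta^\circ(u'))$.

Divide $Q$ into finitely many Borel sets according to the index $x$ and the first maximal independent set of rows of $\Lambda(\theta^\circ(u))$. On each piece, $v(\theta^\circ(u))$ is the restriction of a $C^1$ function on an open set, because projection onto the kernel of independent rows is smooth in those rows. Let $G(u)$ be the Jacobian of that function. The area formula and injectivity give, for Borel $Q'\subseteq Q$,
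$$\operatorname{vol}\Phi_\tau(Q')=\int_{Q'}|\det(I-\tau G(u))|\,du .$$
The determinant is a polynomial in $\tau$ of degree at most $s$, with value 1 at 0. By equivalence of norms on such polynomials, its mean absolute value over $[\tau_0,\tau_1]$ is at least a constant $c_*\in(0,1]$ depending only on $s,\tau_0,\tau_1$. Thus some $\tau\in[\tau_0,\tau_1]$ has $\operatorname{vol}\Phi_\tau(Q')\ge c_*\operatorname{vol}Q'$.

Take $Q'$ to be the part of $Q$ on which the algorithm does not err. By (6) it errs on $\Phi_\tau(Q')$, where the limit is unchanged but one gap has changed sign. It also errs on the disjoint set $Q\setminus Q'$. So it errs on a Borel set of volume at least $c_*\operatorname{vol}Q$.

Since $U$ has finite volume, the points lying in infinitely many members of a sequence of such sets also have volume at least $c_*\operatorname{vol}Q$. Any of these points gives the required task. Q.E.D.

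## APPENDIX II: CONVERGENCE PROOF AND UPPER BOUNDS

Fix $e\in T$ and write (4) as
$$\theta_{k+1}=\theta_k+\rho_k(h_e(\theta_k)+\nu_k).$$
The $\nu_k$ are bounded martingale differences. Because of the independent signs, their conditional covariance is at least $I$.

For a smooth function $Z$ of the state, call $\dot Z=\nabla Z^Th_e$ its *drift*. If the first and second derivatives of $Z$ are bounded, Taylor's formula and martingale convergence give
$$Z(\theta_{k+1})=Z(\theta_k)+\rho_k\dot Z(\theta_k)+r_k,\tag{7}$$
where $\sum r_k$ converges with probability 1. By cutting $Z$ off outside balls of integer radius, the same holds for any smooth $Z$ on the event that $\theta_k$ is bounded.

**Lemma 5.** *Let $z_{k+1}=z_k+\rho_kH_k+r_k$, where $H_k$ is bounded and $\sum r_k$ converges.*

*(i) For each $\ell>0$ there is a step after which $z_k$ cannot cross any open interval of length $\ell$ upward, unless $H_k>0$ at some step of the crossing at which $z_k$ is inside the interval. The same holds downward, with $H_k<0$.*

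*(ii) If $z_k$ is bounded, then $\liminf H_k\le0\le\limsup H_k$.*

*Proof:* Suppose that $z_l$ and $z_{l'}$ lie below and above the interval, and that all intermediate values lie inside it with $H_k\le0$. Then $\ell\le\rho_l|H_l|+|\sum_{k=l}^{l'-1}r_k|$, which is impossible for large $l$. Part (ii) follows from $\sum\rho_k=\infty$. Q.E.D.

The next lemma uses the two-step method of Pemantle [14]; see also [15]. We give a proof because we need it without strict instability.

**Lemma 6.** *Let $Z$ be smooth, and let $\mathcal C$ be a compact set on which $Z\dot Z\ge0$ and $\nabla Z\ne0$. The event that $\theta_k\in\mathcal C$ eventually and $Z(\theta_k)\to0$ has probability zero.*

*Proof:* Write $Z_k=Z(\theta_k)$. While $\theta_k\in\mathcal C$,
$$Z_{k+1}-Z_k=\rho_k\dot Z(\theta_k)+\rho_k\phi_k+O(\rho_k^2),$$
with a uniform constant. Here the $\phi_k$ are bounded martingale differences with conditional variance at least some $c_0>0$. Put $c_1=\sqrt{c_0}/2$. Take $l$ large, and let $\tau$ be the first $k\ge l$ at which $\theta_k\notin\mathcal C$ or $|Z_k|\ge c_1\sigma_l$.

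First we bound $p=Pr\{\tau<\infty|\mathcal F_l\}$ from below. We may assume $\tau>l$. For $l\le k<\tau$, the condition $Z\dot Z\ge0$ and the bound $\rho_k\le\sigma_l$ give
$$E\{Z_{k+1}^2-Z_k^2|\mathcal F_k\}\ge(c_0-O(\sigma_l))\rho_k^2\ge\tfrac12c_0\rho_k^2 .$$
Also $|Z_\tau|\le C_1\sigma_l$ for a constant $C_1$. Summing up to $\tau$ gives
$$\tfrac12c_0\sigma_l^2(1-p)\le\tfrac14c_0\sigma_l^2+C_1^2\sigma_l^2p .$$
Hence $p\ge p_1>0$, with $p_1$ independent of $l$.

Next suppose that $\tau<\infty$ and $\theta_\tau\in\mathcal C$. By symmetry, let $Z_\tau\ge c_1\sigma_l$. The martingale $M_k=\sum_{i=\tau}^{k-1}\rho_i\phi_i$, stopped on leaving $\mathcal C$, has conditional variance at most $v=C_2\sigma_l^2$. Put $\delta=c_1\sigma_l/4$. Doob's inequality applied to $(v/\delta-M_k)^2$ gives
$$Pr\{\inf_kM_k<-\delta\,|\mathcal F_\tau\}\le\frac{v}{v+\delta^2}=1-p_2,$$
where $p_2>0$ is independent of $l$. The terms $O(\rho_k^2)$ total at most $\delta$ when $l$ is large, and the drift is nonnegative while $Z_k>0$. So if $\inf M_k\ge-\delta$, induction gives $Z_k\ge c_1\sigma_l/2$ for as long as the process stays in $\mathcal C$.

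Let $\Omega_{l_0}$ be the event that $\theta_k\in\mathcal C$ for all $k\ge l_0$ and $Z_k\to0$. We have shown that $Pr\{\Omega_{l_0}|\mathcal F_l\}\le1-p_1p_2$ for all large $l$. By Lévy's zero-one law, $\Omega_{l_0}$ has probability zero. Take the union over $l_0$. Q.E.D.

Below, null sets are discarded without comment. We use the function $V=(1+\|y\|^2)^{1/2}$, whose first and second derivatives are bounded.

**Lemma 7.** *With probability 1 there is a $j$ such that $t_k\in8j+[4,7]$ for all large $k$.*

*Proof:* The drift $c$ of $t$ is nonnegative outside the intervals $I_j=8j+[5,6]$. By Lemma 5(i), $t_k$ is bounded below.

Suppose that it is unbounded above. By (P1) and periodicity there are arbitrarily large $j$ with $B_j(e)\preceq-\frac12I$. Choose one that is reached so late that Lemma 5(i) applies to each of the following crossings.

After reaching $8j+1$, the sequence $t_k$ never returns to $8j$. On $8j+(1.4,1.6)$ its drift is $\psi(4y)$. So $\|y_k\|<\frac14$ at some step of its first crossing of that interval. In stage $j$,
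$$\dot V=\frac{\omega(y)}{V}\Big[\chi(t)\big(y^TB_j(e)y+\|y\|^4\big)-(1-\chi(t))\|y\|^2\Big],\tag{8}$$
which is nonpositive for $\|y\|\le\frac12$. From that step on, therefore, $\|y_k\|<\frac12$ for as long as the process remains in stage $j$. The drift of $t$ on $8j+(t_-,t_+)$ is then $1-2\beta_2(t)<0$, so $t_k$ cannot cross this interval. This is a contradiction, and $t_k$ is bounded.

If $\liminf t_k<\limsup t_k$, every interval strictly between these numbers is crossed downward infinitely often. By Lemma 5(i), both numbers then lie in a single $I_j$.

It remains to exclude convergence to a point $t^*$ outside all the $I_j$. If $\beta_1(t^*)=0$, then $c(t_k,y_k)\to1$, contrary to Lemma 5(ii). If $\beta_1(t^*)>0$, then eventually $\chi(t_k)=0$. By (7) and (8), $V(\theta_k)$ converges, and Lemma 5(ii) forces $y_k\to0$. Again $c(t_k,y_k)\to1$, a contradiction. Q.E.D.

*Proof of Theorem 1(a):* Fix $j$ and work on the event that $t_k\in8j+[4,7]$ eventually. Put $B=B_j(e)$. The drift of $y$ is eventually $\omega(y)(B+\|y\|^2I)y$.

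We first show that $y_k$ is bounded. Choose $R\ge1$ with $R^2>\|B\|$. By (8), $\dot V\ge0$ for $\|y\|\ge R$. If $y_k$ were unbounded, Lemma 5(i) would give $\|y_k\|>R$ eventually. Then $c(t_k,y_k)=1$ eventually, which is impossible because $t_k$ is bounded.

*Case i: $B$ has an eigenvalue $\mu\ge0$.* Let $v$ be a corresponding unit eigenvector and $Z=v^Ty$. Then
$$\dot Z=\omega(y)(\mu+\|y\|^2)\,Z .$$
The drift has a constant sign on each side of zero, so the bounded sequence $Z(\theta_k)$ converges by Lemma 5(i). Since $\|y\|\ge|Z|$, Lemma 5(ii) shows that the limit is 0. Apply Lemma 6 to the sets $\{t\in8j+[4,7],\ \|y\|\le i\}$, $i=1,2,\dots$. It shows that this case has probability zero.

*Case ii: $B$ is negative definite.* Let $Z=y^T(-B)^{-1}y-1$. Then
$$\dot Z=2\omega(y)\,y^T(-B)^{-1}(B+\|y\|^2I)y=2\omega(y)\|y\|^2Z .$$
As before, $Z(\theta_k)$ converges. By Lemma 5(ii), its limit is 0 or $-1$. Lemma 6, applied to $\{t\in8j+[4,7],\ |Z|\le\frac12\}$, excludes 0. Hence $y_k\to0$.

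The drift of $t$ is now eventually $1-2\beta_2(t)$. By Lemma 5, $t_k$ converges to $8j+t_-$ or $8j+t_+$. Near $(8j+t_+,0)$, the function $Z=t-8j-t_+$ satisfies $Z\dot Z\ge0$, so Lemma 6 excludes the second limit.

Thus $\theta_k\to(8j+t_-,0)$. The Jacobian at this zero is block diagonal, with blocks $-2\beta_2'(t_-)$ and $B$, so the zero is stable. The policy there is $\pi^j$, and its loss is below $\epsilon'$ by (P2). Q.E.D.

It remains to supply certificates. The observation in (a) that a minimal determining set is a star appears in [10].

**Lemma 8.** *Within the family of separable tasks, every task has*

*(a) a 0-certificate of size at most $2s$;*

*(b) if $X$ is a polygon, a 0-certificate of size at most $m/2+6$;*

*(c) if $X$ is a polygon, a $(4/l)$-certificate of size at most $4l$, for each integer $l\ge1$.*

*Within the family of all tasks, every task has*

*(d) a $\frac12(1-i/m)$-certificate of size $i+1$, for $0\le i\le m$.*

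*Proof:* Let $e^\circ$ be the given task, with gaps $g^\circ$. In (a)–(c), let $\pi$ be an optimal threshold policy for $e^\circ$. We list the linear functions that make up $A$. We write $e$ for any task of the family with $Ae=Ae^\circ$, and $g$ for its gaps.

(a) Let $X_0=\{x:g_x^\circ=0\}$. Include the vector $\sum_{x\in X_0}g_xx$, which takes at most $\operatorname{rank}X\le s$ numbers. If $w$ defines an optimal threshold policy for $e$, then $\sum_{x\in X_0}g_xw^Tx=0$. Every term is nonnegative and $w^Tx\neq0$, so $g=0$ on $X_0$.

Next choose a minimal set $S\subseteq X\setminus X_0$ such that every threshold policy agreeing with $\pi$ on $S$ agrees with it on $X\setminus X_0$. By minimality, for each $x\in S$ some threshold policy agrees with $\pi$ on $S\setminus\{x\}$ but not at $x$. So $S$ is a star. Include $g_x$ for $x\in S$. An optimal threshold policy for $e$ then agrees with $\pi$ on $S$, and hence on $X\setminus X_0$. Therefore $L(\pi,e)=0$.

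(b) Treat $X_0$ as in (a), using three numbers. List the patterns with $g^\circ_x>0$ in cyclic order as $x^{(1)},\dots,x^{(k)}$, and put $l=\lfloor k/2\rfloor$. If $k>0$, include the gap at $x^{(1)}$, the gap at $x^{(k)}$ when $k$ is odd, and the differences
$$g_{x^{(i)}}/g^\circ_{x^{(i)}}-g_{x^{(i+l)}}/g^\circ_{x^{(i+l)}},\qquad1\le i\le l .$$
These are at most $k/2+3/2$ numbers.

If $g$ were negative at a listed pattern, it would be negative at both $x^{(i)}$ and $x^{(i+l)}$ for some $1<i\le l$. Its signs at $x^{(1)},x^{(i)},x^{(1+l)},x^{(i+l)}$ would then alternate. But a threshold policy changes sign at most twice around a convex polygon. So $g\ge0$ on the listed patterns. Treat the patterns with $g_x^\circ<0$ in the same way. Then $L(\pi,e)=0$, and the total size is at most $m/2+6$.

(c) Going around the polygon, mark the vertices at which the cumulative probability under $e^\circ$ first reaches $1/l,\dots,(l-1)/l$. The marked vertices and the remaining runs form fewer than $2l$ blocks. Each block is a single vertex or has probability at most $1/l$. Include the sums of $\xi_x$ and of $g_x$ over each block.

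Any threshold policy $\pi'$ is constant on all but at most two blocks. Since $|g_x|\le\xi_x$, it follows that $|\sum_x\pi'_x(g_x-g^\circ_x)|\le4/l$. Taking $\pi'$ optimal for $e$, we get
$$L(\pi,e)=\tfrac12\sum_x(\pi'_x-\pi_x)g_x\le\tfrac12\sum_x(\pi'_x-\pi_x)g^\circ_x+4/l\le4/l .$$

(d) Include the gaps of the $i$ most probable patterns under $e^\circ$, and the total probability of the rest. Act optimally on the former and set $\pi_x=0$ on the latter. The loss is at most half the probability of the rest. Q.E.D.

The upper bounds now follow from Theorem 1(a), after padding the certificates with zeros. Since $N(N+3)\ge(N+1)^2$, we may take $N=\lfloor2\sqrt s\rfloor$ in (a) and $N=\lfloor\sqrt{m+12}\rfloor$ in (b). In (c), take $l=\lfloor K/4\rfloor\ge K/8$ when $K\ge4$; for smaller $K$, every policy has loss at most $1<32/K$. In (d), take $i=\min(K-1,m)$. This completes the proofs of Theorems 2 and 3.
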